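# CONVEX FUNCTIONS WHICH ADMIT A MINIMIZATION ALGORITHM: ULAM STABILITY UNDER ORACLE ACCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra motivated their study of Ulam stability by asking for the largest class of convex functions for which minimization algorithms exist. We treat this question for deterministic algorithms on a real Banach space $X$. The objective $f$ is proper, lower semicontinuous, convex and bounded below. It is seen only through values and subgradients of continuous coercive convex functions which Attouch–Wets converge to $f$ at an unknown rate, and algorithms are required to succeed on eventually constant sequences. We prove that some such algorithm, possibly depending on $f$, approaches the approximate minima of $f$ along every approximating sequence if and only if $X$ is weakly Lindelöf determined, the sublevel sets of $f$ have bounded boundaries, and $X^{**}=X+\mathbb R_+\operatorname{dom}f^{**}$. A single algorithm serves all coercive functions exactly when $X$ is reflexive. In $\ell^1$ and $L^1[0,1]$ there is no largest class. Algorithms using values only exist exactly in separable spaces; we determine their largest class and show that the Ritz method attains it.

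*Mathematics Subject Classification.* 49J53, 49K40, 90C25, 46B10, 46B26.

*Key words and phrases.* Attouch–Wets convergence, Ulam stability, approximate minima, first-order oracle, reflexivity, weakly Lindelöf determined space.

## 1. Statement of the problem

Throughout, $X\neq\{0\}$ is a real Banach space, viewed as a subspace of $X^{**}$, and $B_X$ is its closed unit ball. Products carry the box norm. We write $\Gamma_b(X)$ for the set of proper lower semicontinuous convex functions on $X$ which are bounded below, and
$$\mathfrak A_\varepsilon(f)=\{x\in X: f(x)\le \inf_X f+\varepsilon\}.$$
A function is *coercive* if its sublevel sets are bounded. The biconjugate $f^{**}$ is always taken on $X^{**}$.

Let $e(A,A')=\sup_{a\in A}\operatorname{dist}(a,A')$, with $e(\emptyset,A')=0$. For an integer $m\ge1$, let $U_m(f)$ be the set of $h\in\Gamma_b(X)$ such that
$$e(\operatorname{epi}h\cap mB_{X\times\mathbb R},\operatorname{epi}f)\le \tfrac1m,\qquad e(\operatorname{epi}f\cap mB_{X\times\mathbb R},\operatorname{epi}h)\le \tfrac1m .$$
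Attouch–Wets convergence, written $f_n\to f$, means that each $U_m(f)$ contains $f_n$ for all large $n$.

An irregular function $f$ is usually minimized by working with better functions $f_n\to f$. Ernst and Théra [7, Theorem 1] call $f$ Ulam stable when $e(\mathfrak A_\varepsilon(f_n),\mathfrak A_\varepsilon(f))\to0$ for all $f_n\to f$ and all $\varepsilon>0$. They prove that this happens exactly when the sublevel sets of $f$ have bounded boundaries. Equivalently, $f$ is coercive, or $f$ is constant, or $\dim X=1$ [7, Proposition 4]. They interpret this class as the class of functions for which minimization algorithms exist.

That interpretation leaves two questions. An algorithm may do something cleverer than return an approximate minimizer of $f_n$, so the true class could be larger. An algorithm must also find its points from finitely many evaluations, so the true class could be smaller. This article settles both questions in the following model.

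### 1.1. Algorithms acting on regularizing sequences

Call a function *regular* if it is finite, continuous, convex and coercive. A *regularizing sequence* for $f$ is a sequence of regular functions $f_n\to f$. Every $f\in\Gamma_b(X)$ has one (Subsection 2.1).

A *first-order algorithm* is a rule which, at each step $k\ge1$, uses the earlier answers to determine an output $z_k\in X$ and a query $(n_k,x_k)\in\mathbb N\times X$. The answer consists of $f_{n_k}(x_k)$ and an arbitrary element of $\partial f_{n_k}(x_k)$. Any resulting sequence of steps is a *run* on the data $(f_n)$. The algorithm is *derivative-free* if it ignores the subgradients. No computability, continuity or memory restriction is imposed.

A run *succeeds for* $f$ if
$$\lim_{k\to\infty}\operatorname{dist}(z_k,\mathfrak A_\varepsilon(f))=0\qquad\forall\,\varepsilon>0. \tag{1}$$
This is the goal set in [7, relation (2)]. An algorithm *minimizes* $f$ if every run on every regularizing sequence for $f$ succeeds for $f$. The functions it minimizes form its *class*.

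An algorithm could ignore its data and recite a minimizing sequence of one fixed function. To exclude this, we call an algorithm *consistent* if, whenever the data are regular and equal to the same function $h$ from some index on, every run succeeds for $h$. If $h$ is Lipschitz, this implies $h(z_k)\to\inf_X h$.

### 1.2. The space, the boundaries and the domain

The space $X$ is *weakly Lindelöf determined* (WLD) if it has a linearly dense subset $T$ such that each $x^*\in X^*$ is nonzero at only countably many points of $T$. Separable spaces and reflexive spaces are WLD, whereas $\ell^\infty$, $L^\infty[0,1]$ and the space of measures on $[0,1]$ are not; see [1], [12].

Our main result, Theorem 1, says that $f\in\Gamma_b(X)$ is minimized by some consistent first-order algorithm if and only if

* **(a)** $X$ is WLD;
* **(b)** every sublevel set of $f$ has a bounded boundary;
* **(c)** $X^{**}=X+\mathbb R_+\operatorname{dom}f^{**}$.

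Condition (c) measures how irregular $f$ may be. It holds when $f$ is finite and continuous at some point, and it always holds in a reflexive space. In a nonreflexive space it fails for every function with weakly compact sublevel sets. For instance, $x\mapsto\int_0^1x^2$ is Ulam stable on $L^1[0,1]$, yet no consistent first-order algorithm minimizes it.

For derivative-free algorithms (Theorem 2), conditions (a) and (c) become

* **(a′)** $X$ is separable;
* **(c′)** $X=F+\mathbb R_+\operatorname{dom}f$ for some finite-dimensional subspace $F$.

In the derivative-free case one algorithm serves all admissible functions. The same is true for first-order algorithms in a reflexive space, where the largest class is exactly that of Ernst and Théra (Corollary 1). In general, the stopping rule of our first-order algorithm depends on $f$. Some such dependence is unavoidable: in $\ell^1$ and $L^1[0,1]$, no consistent algorithm has a class containing the classes of all the others (Theorem 3).

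### 1.3. Earlier results on stability and on oracles

The stability of approximate minima of coercive functions follows from the work of Beer and Lucchetti [3], and [7] is the closest predecessor of the present article. Sufficient conditions for stability under Mosco perturbations are given in [5]. These results concern solution sets and involve no oracle.

The oracle model is that of Nemirovski and Yudin [14]. So is the device of answering queries with a maximum of affine functions whose offsets decrease. That theory is mainly concerned with rates and certificates for one given function; see [6], [8] for recent work. We know of no earlier characterization of the spaces, or of the irregular functions, for which an algorithm in the above sense exists.

Several other ideas are borrowed. Bakushinskii [2] showed that ignorance of the error level restricts regularization methods, and Lemma 5 is a diagonal argument of the kind used by Gold [9]. The search of Subsection 4.1 is the closing-off construction behind projectional generators [15]. Proposition 1 rests on a theorem of Gruenhage [11] and on his device of playing against all subsequences [10]. Lemma 2 is the open mapping argument in the convex form familiar from Robinson [16]. Condition (c′) is a version of the compactly epi-Lipschitzian property studied in [4].

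### 1.4. Scope and plan of the article

Our impossibility results concern deterministic algorithms and use nonsmooth Lipschitz data. We make no claim about randomized algorithms, proximal oracles or data promised to be smooth. If error bounds for the data are known, only condition (a) remains (Remark 2).

Section 2 contains the convex analysis we need. Section 3 proves that the conditions are necessary. Section 4 constructs the algorithms and proves the main results.

## 2. Sublevel sets and their size modulo a subspace

Adding a constant to $f$ and to the data does not change the problem. Whenever a function $f$ is fixed in a proof, we therefore assume $\inf_X f=0$ and write $L_t=\{x:f(x)\le t\}$.

### 2.1. Consequences of Attouch–Wets convergence

The Lipschitz regularization
$$f^{[N]}(x)=\inf_{y\in X}\big(f(y)+N\|x-y\|\big)$$
is convex and $N$-Lipschitz, and $0\le f^{[N]}\le f$. Taking $y$ nearly optimal gives
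$$f^{[N]}(x)\le t\ \Longrightarrow\ \operatorname{dist}((x,t),\operatorname{epi}f)\le t/N. \tag{2}$$
Hence $f^{[N]}$ is coercive when $f$ is, and $\max(f^{[n]},\|\cdot\|-n)$ is always a regularizing sequence for $f$.

Directly from the definition, if $f_n\to f$ and $x\in\operatorname{dom}f$, then there are points $u_n$ with
$$u_n\to x,\qquad \limsup_n f_n(u_n)\le f(x). \tag{3}$$

The next lemma is the argument of [7, Proposition 1], in the form we need.

**Lemma 1.** *Suppose that $f$ satisfies (b), $f_n\to f$ and $\limsup_n f_n(y_n)\le\inf_X f$. Then $\operatorname{dist}(y_n,\mathfrak A_\varepsilon(f))\to0$ for every $\varepsilon>0$.*

*Proof of Lemma 1:* Choose $x$ with $f(x)<\varepsilon/2$, and $u_n$ as in (3). Suppose that $\operatorname{dist}(y_n,L_\varepsilon)\ge\gamma>0$ along a subsequence. For large $n$ in this subsequence, the segment $[u_n,y_n]$ contains a point $w_n$ with $\operatorname{dist}(w_n,L_\varepsilon)=\gamma$, and $f_n(w_n)\le\varepsilon/2$ by convexity.

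The points $w_n$ are at distance $\gamma$ from the boundary of $L_\varepsilon$, so they are bounded. Thus $\operatorname{dist}((w_n,\varepsilon/2),\operatorname{epi}f)\to0$. This forces $\operatorname{dist}(w_n,L_\varepsilon)\to0$, a contradiction. △

### 2.2. Convex sets which are absorbing modulo a subspace

In this subsection, $M$ is a closed subspace of a Banach space $E$.

**Lemma 2.** *Let $D\subset E$ be closed, convex and bounded, and suppose that $2rB_E\subset D+M+rB_E$ for some $r>0$. Then:*

*i) $rB_E\subset D+M$.*

*ii) Let $\varphi:E\to\mathbb R\cup\{+\infty\}$ be convex, let $\beta,t\ge0$ and let $d>0$. If $\varphi\le\beta$ on $D$, and $\varphi(u)\le t$ for some $u\in M+dB_E$, then $\inf_M\varphi\le t+\beta d/r$.*

*Proof of Lemma 2:* Starting from $y_0\in rB_E$, write successively $2y_{k-1}=a_k+b_k+y_k$ with $a_k\in D$, $b_k\in M$ and $y_k\in rB_E$. The series $\sum_{k\ge1}2^{-k}a_k$ converges to some $a\in D$, and $y_0-a=\sum_{k\ge1}2^{-k}b_k\in M$. This proves i).

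For ii), choose $y\in dB_E$ with $u-y\in M$. By i) there is $a\in D$ with $a+(r/d)y\in M$. The point $(ru+da)/(r+d)$ lies in $M$, and the value of $\varphi$ there is at most $(rt+d\beta)/(r+d)\le t+\beta d/r$. △

**Lemma 3.** *Let $(K_m)_{m\ge1}$ be an increasing sequence of closed bounded convex subsets of $E$, each meeting $M$.*

*i) If $E=M+\mathbb R_+\bigcup_mK_m$, then $2rB_E\subset M+K_m$ for some $m$ and some $r\in(0,1]$.*

*ii) Otherwise, for every $m$ and every $\eta>0$ there is a norm-one $\phi\in E^*$ which vanishes on $M$ and satisfies $\sup_{K_m}\phi<\eta$.*

*Proof of Lemma 3:* The sets $W_m=M+K_m$ are convex, increasing and contain $M$. By Lemma 2, $W_m$ is a neighborhood of $0$ whenever its closure is.

In case i), we have $E=\bigcup_m mW_m$. By Baire's theorem, some $\overline{W_m}$ has an interior point $u$. After increasing $m$, we also have $-u/m\in W_m$, so $0$ is interior to $\overline{W_m}$.

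In case ii), no $\overline{W_m}$ is a neighborhood of $0$. Choose $y\notin\overline{W_m}$ with $\|y\|<\eta$, and a norm-one $\phi$ with $\sup_{W_m}\phi<\phi(y)$. This functional is bounded above on $M$, so it vanishes there. △

We use Lemma 3 for coercive $f$ in two ways.

For condition (c), take $E=X^{**}$, $M=X$ and $K_m=\widehat L_m$, the weak\* closure of $L_m$ in $X^{**}$. Since $\operatorname{epi}f^{**}$ is the weak\* closure of $\operatorname{epi}f$, we have $\operatorname{dom}f^{**}=\bigcup_m\widehat L_m$.

For condition (c′), take $E=X$, $K_m=L_m$, and for $M$ a finite-dimensional subspace, enlarged if necessary so as to meet $L_1$.

## 3. Three obstructions to minimization

To *answer a query with* a function means to return its value and one of its subgradients at the query point. Two convex functions which agree near that point allow the same answers. The following lemma lets us modify a function without invalidating past answers.

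**Lemma 4.** *Let $I$ be a set of positive integers and $(s_k)_{k\in I}$ a bounded family in $X^*$. Put*
$$p_k=s_k+3\cdot4^{-k},\qquad p=\sup_{k\in I}p_k. \tag{4}$$
*Suppose that $i\in I$, $x\in X$, and $|s_k(x)|\le4^{-k}$ for all $k\in I$ with $k\ge i$. Then $p(x)>0$, and $p$ agrees near $x$ with $\max\{p_k:k\in I,\ k\le i\}$.*

*Proof of Lemma 4:* We have $p_i(x)\ge2\cdot4^{-i}$, while $p_k(x)\le4^{1-k}\le4^{-i}$ for $k>i$. The $p_k$ have a common Lipschitz constant, so $p_i$ dominates all the later ones on a neighborhood of $x$. △

### 3.1. The space

We use two published results.

* A Banach space $X$ is WLD if and only if $(B_{X^*},w^*)$ is a Corson compact space [1].
* Let $K$ be a compact Hausdorff space. In round $k$ of a game, Player I chooses an open neighborhood $V_k$ of the diagonal of $K^2$, and Player II chooses a point of $V_k$. Player I wins if every neighborhood of the diagonal contains the chosen points from some round on. Then $K$ is Corson compact if and only if Player I has a winning strategy [11].

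**Proposition 1.** *If there is a consistent first-order algorithm on $X$, then $X$ is WLD. If there is a consistent derivative-free algorithm, then $X$ is separable.*

*Proof of Proposition 1:* Play the game on $K=(B_{X^*},w^*)$, and let $s_k\in2B_{X^*}$ be the difference of the two coordinates of Player II's move in round $k$. By compactness, the sets
$$V(\Omega,\eta)=\{(a,b)\in K^2:|(a-b)(x)|<\eta\ \ \forall x\in\Omega\},\qquad \Omega\subset X\text{ finite},\ \eta>0,$$
form a base of neighborhoods of the diagonal. So Player I wins if $s_k\to0$ weak\*. Define $p_k$ by (4), and fix once and for all a rule for choosing subgradients.

Before round $k$, Player I considers every subset $\{k_1<\dots<k_j\}$ of $\{1,\dots,k-1\}$, including the empty one. For each, he simulates $j$ steps of the algorithm, answering the $i$-th query with
$$\max(p_{k_1},\dots,p_{k_i},\|\cdot\|-2).$$
This determines $j+1$ query points and $j+1$ outputs. Let $\Omega_k$ be the finite set of all points obtained in these simulations. Player I plays $V(\Omega_k,4^{-k})$.

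Consider a play following this strategy, and any infinite set $I=\{k_1<k_2<\cdots\}$. The simulations attached to the initial segments of $I$ extend one another. Their $i$-th query point $x_i$ and output $z_i$ belong to $\Omega_k$ for all $k\ge k_i$. By Lemma 4, they form a run on the constant sequence whose terms are the Lipschitz regular function
$$g=\max\Big(\sup_{k\in I}p_k,\ \|\cdot\|-2\Big),$$
and $g(z_i)>0$ for all $i$. Consistency gives $\inf_X g\ge0$. Hence $\sup_{k\in I}p_k(x)\ge0$ for every $x\in B_X$.

Since $I$ is arbitrary, $\liminf_k s_k(x)\ge0$. Applying this to $x$ and $-x$ shows that $s_k\to0$ weak\*. The strategy wins, so $X$ is WLD.

For the second statement, run the algorithm on the constant sequence $\|\cdot\|$, and let $Y$ be the closed span of its query points and outputs. If $Y\ne X$, take $s\in X^*$ of norm $2$ vanishing on $Y$. The same steps form a run on the constant sequence $g=\|\cdot\|+\max(s,-1)$. But $g(z_k)\ge0>\inf_X g$, contrary to consistency. Thus $X=Y$ is separable. △

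### 3.2. The boundaries

A *position* consists of a finite list $f_1,\dots,f_\nu$ of regular functions and finitely many initial steps of a run, all of whose queries concern this list. The list and the run may be empty.

**Lemma 5.** *Fix an algorithm, a function $f\in\Gamma_b(X)$ and numbers $\varepsilon,\gamma>0$. Suppose that, for every $m$, every position can be extended so that all the added functions lie in $U_m(f)$ and some added output is at distance at least $\gamma$ from $\mathfrak A_\varepsilon(f)$. Then the algorithm does not minimize $f$.*

*Proof of Lemma 5:* Start from the empty position and extend it for $m=1,2,\dots$, adding at least one function each time. This produces a regularizing sequence for $f$ and a run on it which violates (1). △

**Proposition 2.** *A function minimized by a consistent algorithm satisfies (b).*

*Proof of Proposition 2:* Suppose that (b) fails. Then $\dim X>1$, and $f$ is neither constant nor coercive. Choose $\varepsilon>0$ with $L_\varepsilon\ne X$. This set is unbounded, since otherwise convexity would make $f$ coercive. By [7, Proposition 3 and Lemma 1], there are $0<\alpha<\beta$ and points $y$ of arbitrarily large norm with
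$$\alpha\le\operatorname{dist}(y,L_\varepsilon)\le\beta .$$

Given $m$, put $N=4m^2$ and take such a point with $\|y\|\ge2m^2(\varepsilon+N\beta+1)$. Let $y^*$ have norm one and satisfy $y^*(y)=\|y\|$. Define the Lipschitz regular function
$$g(x)=\max\Big(f^{[N]}(x)-\frac{y^*(x)}{2m^2},\ \frac{\|x-y\|}{\|y\|+m}-1\Big).$$
On $mB_X$ the second term is nonpositive, so $|g-f^{[N]}|\le1/(2m)$ there. Together with $f^{[N]}\le f$ and (2), this gives $g\in U_m(f)$.

Since $f^{[N]}(y)\le\varepsilon+N\beta$, we have $g(y)=-1=\min_X g$, and every minimizing sequence of $g$ converges to $y$. Continue any position with the data $g,g,\dots$. By consistency, the outputs converge to $y$. Stop after a new output has come within $\alpha/2$ of $y$, and keep enough copies of $g$ to cover the indices queried. Lemma 5 applies with $\gamma=\alpha/2$. △

### 3.3. The domain

Let $f$ be coercive, and fix $\bar x$ with $\operatorname{dist}(\bar x,L_1)\ge3$. We shall lead the algorithm to $\bar x$, and then show that all its answers could have come from a function close to $f$.

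For $m\ge1$, put
$$\tau=\frac1{2m},\qquad N=4m^2,\qquad w(x)=H(1+\|x-\bar x\|), \tag{5}$$
where $H=N+f^{[N]}(\bar x)$. Then
$$f^{[N]}(\cdot-\tau v)\le w\qquad\forall\,v\in B_X. \tag{6}$$
Choose $\Lambda\ge1$ so large that
$$w+1\le\Lambda\tau/4\quad\text{on }L_m+B_X. \tag{7}$$

**Lemma 6.** *Let $v\in B_X$, and let $g$ be a Lipschitz convex function with $g\le0$ on $L_m+\tau v$. Then $h=\max(f^{[N]}(\cdot-\tau v),g)$ is a regular member of $U_m(f)$.*

*Proof of Lemma 6:* The function $h$ is Lipschitz, convex and coercive. If $(x,t)\in\operatorname{epi}f$ and $t\le m$, then $x\in L_m$, so $h(x+\tau v)=f^{[N]}(x)\le t$. If $(x,t)\in\operatorname{epi}h$ and $t\le m$, then (2) gives $\operatorname{dist}((x,t),\operatorname{epi}f)\le\tau+m/N\le1/m$. △

**Proposition 3.** *A function minimized by a consistent first-order algorithm satisfies (c). If the algorithm is derivative-free, the function satisfies (c′).*

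*Proof of Proposition 3:* Both conditions hold when $f$ is constant or $\dim X=1$. By Proposition 2, we may therefore assume that $f$ is coercive. Supposing that the relevant condition fails, we verify the hypothesis of Lemma 5 with $\varepsilon=\gamma=1$. Fix $m$ and a position with $\nu$ functions and $k_0$ steps. Suppose first that (c) fails.

*Step 1: a supply of subgradients.* Lemma 3 gives a norm-one $\phi\in X^{***}$ which vanishes on $X$ and is less than $\tau/4$ on $\widehat L_m$. Choose $u\in B_{X^{**}}$ with $\phi(u)<-1/2$, and let
$$G=\{s\in B_{X^*}:\sup_{L_m}s\le\tau/4\},\qquad S=\{s\in G:u(s)<-1/2\}.$$
The set $G$ is the one-sided polar of $B_X\cup(4/\tau)L_m$. Its polar in $X^{**}$ is therefore the weak\* compact set
$$\operatorname{conv}\big(B_{X^{**}}\cup(4/\tau)\widehat L_m\big),$$
on which $\phi\le1$. By the bipolar theorem, $\phi$ belongs to the $\sigma(X^{***},X^{**})$-closure of $G$, and hence to that of $S$. As $\phi$ vanishes on $X$, the set $S$ contains functionals which are arbitrarily small on any given finite subset of $X$.

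*Step 2: leading the algorithm to $\bar x$.* At each step $k>k_0$, once the output and the query are known, choose $s_k\in\Lambda S$ such that
$$|s_k|\le4^{-k}\quad\text{at }\bar x\text{ and at all }x_i,z_i\ (i\le k). \tag{8}$$
With $p_i$ as in (4), put
$$g_k=w+\max_{k_0<i\le k}p_i. \tag{9}$$
Answer the query with $f_{n_k}$ if $n_k\le\nu$, and with $g_k$ otherwise. By Lemma 4, this is a run on the data $(f_1,\dots,f_\nu,g,g,\dots)$, where
$$g=w+\max\Big(-1,\ \sup_{i>k_0}p_i\Big)$$
is Lipschitz and regular. Moreover, $g(z_k)\ge w(z_k)$ for $k>k_0$, and $g(\bar x)\le H+1$. Consistency gives $\limsup_k\|z_k-\bar x\|\le1/H\le1$. Stop after a step $k>k_0$ with $\|z_k-\bar x\|\le2$. Then $\operatorname{dist}(z_k,L_1)\ge1$.

*Step 3: explaining the answers by a function close to $f$.* Only finitely many elements of $S$ have been used. By Goldstine's theorem, there is $v\in B_X$ with $s_i(v)\le-\Lambda/2$ for $k_0<i\le k$. Hence $s_i\le-\Lambda\tau/4$ on $L_m+\tau v$, and (7) gives $g_k\le0$ on that set. By Lemma 6,
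$$h=\max(f^{[N]}(\cdot-\tau v),g_k)\in U_m(f).$$
For $k_0<i\le k$, Lemma 4 shows that $g_k=g_i$ near $x_i$ and that $g_k(x_i)>w(x_i)$. By (6), $h=g_i$ near $x_i$. Thus all the answers concerning indices larger than $\nu$ are valid for $h$. Appending enough copies of $h$ to the list gives the required extension.

*The derivative-free case.* Suppose that (c′) fails. Continue the position with the data $w,w,\dots$ until a new output lies within distance $2$ of $\bar x$. Let $F$ be spanned by the query points used so far and one point of $L_1$. Lemma 3 gives a norm-one $s\in X^*$ vanishing on $F$ with $\sup_{L_m}s<\tau/4$. Choose $v\in B_X$ with $s(v)\le-1/2$. By (7) and Lemma 6,
$$h=\max(f^{[N]}(\cdot-\tau v),\ w+\Lambda s)\in U_m(f).$$
By (6), $h=w$ at every query point. Again we append copies of $h$. △

## 4. A characterization of the functions which can be minimized

### 4.1. A search procedure and its stopping rules

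Assume that $X$ is WLD, and let $T$ be as in Subsection 1.2. The *support* of $x^*\in X^*$ is the countable set of points of $T$ at which $x^*$ is nonzero.

We define the *search* on a regular function $h$. After $j\ge0$ answers, let $Q_j$ be the rational linear span of the supports of the subgradients received, with $Q_0=\{0\}$. Enumerate $Q_j$ by a fixed rule as $(q_{j,l})_{l\ge0}$, allowing repetitions. At step $i=2^j(2l+1)$, query $x_i=q_{j,l}$. This is legitimate because $i>j$.

Let $x_i^*$ be the subgradient received at step $i$, and define the lower models
$$\mu_k(x)=\max_{i\le k}\big(h(x_i)+x_i^*(x-x_i)\big),\qquad \mu=\sup_k\mu_k\le h .$$

**Lemma 7.** *If the search is continued indefinitely, then $\inf_i h(x_i)=\inf_X\mu=\inf_X h$.*

*Proof of Lemma 7:* The finite convex function $\mu$ is locally bounded above, so it is continuous. Let $T_0$ be the union of the supports of the $x_i^*$. Every point $q$ of the rational span of $T_0$ is queried, so $\mu(q)=h(q)$.

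Every $x_i^*$ vanishes on $\operatorname{span}(T\setminus T_0)$. For $y$ in this span, we get $\mu(q+y)=h(q)\ge\inf_i h(x_i)$. The points $q+y$ are dense in $X$. Therefore
$$\inf_i h(x_i)\le\inf_X\mu\le\inf_X h\le\inf_i h(x_i).$$
△

Consider algorithms which work in rounds. Round $n$ has three parts.

1. Start the search on $f_n$, and pursue it until a prescribed stopping rule is met.
2. Perform one further step of each of the searches on $f_1,\dots,f_{n-1}$.
3. Evaluate $f_n$ at every point queried so far, and let $y_n$ be a point with the least value.

The output is $0$ during round $1$ and $y_n$ during round $n+1$.

Suppose that the stopping rule is met after finitely many steps for every regular function and every choice of subgradients. Then the algorithm is consistent. Indeed, if $f_n=h$ for $n\ge n_0$, the search on $f_{n_0}$ continues indefinitely, and Lemma 7 gives $h(y_n)\to\inf_X h$. In particular, the rule "stop after one step" gives a consistent algorithm on every WLD space.

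**Proposition 4.** *If $X$ is reflexive, one consistent first-order algorithm minimizes every $f\in\Gamma_b(X)$ satisfying (b).*

*Proof of Proposition 4:* In round $n$, with $h=f_n$, stop at the first $k$ such that
$$\min_{i\le k}h(x_i)\le\inf_{nB_X}\mu_k+\frac1n. \tag{10}$$
This is the gap test of Kelley's cutting-plane method [13]. If it were never met, Lemma 7 would show that the decreasing weakly compact sets
$$\{x\in nB_X:\mu_k(x)\le\inf_X h-1/(2n)\}$$
are all nonempty. A common point would contradict $\inf_X\mu=\inf_X h$.

Since $\mu_k\le f_n$, rule (10) gives $f_n(y_n)\le\inf_{nB_X}f_n+1/n$. If $f_n\to f$, relation (3) yields $\limsup_n f_n(y_n)\le\inf_X f$. Lemma 1 concludes the proof. △

Without reflexivity, the common point used above may lie only in $X^{**}$. Condition (c) allows us to move from the bidual back into $X$ at a controlled cost.

**Proposition 5.** *If $X$ is WLD and $f\in\Gamma_b(X)$ is coercive and satisfies (c), then some consistent first-order algorithm minimizes $f$.*

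*Proof of Proposition 5:* By Lemma 3, there are $m$ and $r\in(0,1]$ with
$$2rB_{X^{**}}\subset X+\widehat L_m. \tag{11}$$
Choose $\beta\ge m+1$ with $L_m\subset(\beta-1)B_X$, and put
$$\kappa=1+\beta/r,\qquad \mathcal E=\{(x,t):f(x)\le t\le m\},\qquad \delta(\psi)=e(\mathcal E,\operatorname{epi}\psi).$$
The set $\mathcal E$ is bounded, and $\delta(\psi)$ is nondecreasing in $\psi$. In round $n$, with $h=f_n$, stop at the first $k$ such that
$$\delta(\mu_k)\ge\frac r2\qquad\text{or}\qquad\min_{i\le k}h(x_i)\le\kappa\,\delta(\mu_k)+\frac1n. \tag{12}$$

We first show that (12) is eventually met for every regular $h$. Otherwise, $\delta(\mu_k)$ increases to some $\delta_\infty\le r/2$. Fix $d\in(\delta_\infty,r)$. Extend $\mu_k$ and $\mu$ to $X^{**}$ by their defining formulas. The extensions $\hat\mu_k$ and $\hat\mu$ are convex and weak\* lower semicontinuous.

For each $k$, the set $\operatorname{epi}\hat\mu_k+dB_{X^{**}\times\mathbb R}$ is weak\* closed and contains $\mathcal E$. It therefore contains the weak\* closure $\widehat{\mathcal E}$. The epigraphs decrease with $k$, and closed balls are weak\* compact. Consequently,
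$$\widehat{\mathcal E}\subset\operatorname{epi}\hat\mu+dB_{X^{**}\times\mathbb R}. \tag{13}$$

Let $D=\{u\in\beta B_{X^{**}}:\hat\mu(u)\le\beta\}$. Applying (13) to $\widehat L_m\times\{m\}$ gives $\widehat L_m\subset D+dB_{X^{**}}$. With (11), this yields
$$2rB_{X^{**}}\subset D+X+rB_{X^{**}}.$$
For any $x\in L_m$, relation (13) also gives $u\in x+dB_{X^{**}}$ with $\hat\mu(u)\le f(x)+d$. Lemma 2 now shows that $\inf_X\mu\le f(x)+\kappa d$.

Let $f(x)\to0$ and $d\to\delta_\infty$. By Lemma 7,
$$\lim_{k\to\infty}\min_{i\le k}h(x_i)=\inf_X\mu\le\kappa\,\delta_\infty .$$
The second inequality in (12) therefore holds for large $k$, a contradiction. So every round ends, and the algorithm is consistent.

Now let $f_n\to f$. In round $n$ we have $\delta(\mu_k)\le\delta(f_n)$, and $\delta(f_n)\to0$. For large $n$, the search must stop through the second inequality in (12). Hence
$$f_n(y_n)\le\kappa\,\delta(f_n)+\frac1n,$$
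and Lemma 1 applies. △

### 4.2. The Ritz method

**Proposition 6.** *If $X$ is separable, one consistent derivative-free algorithm minimizes every $f\in\Gamma_b(X)$ satisfying (b) and (c′).*

*Proof of Proposition 6:* Let $(F_n)$ be an increasing sequence of nonzero finite-dimensional subspaces with dense union. In round $n$, find $y_n\in F_n$ with
$$f_n(y_n)\le\inf_{F_n}f_n+\frac1n, \tag{14}$$
and output it during the next round.

Finitely many values suffice for (14). To see this, identify $F_n$ with $\mathbb R^j$. The values at $0$ and at the vertices of $[-2R,2R]^j$ bound $|f_n|$ on that cube, and so provide a Lipschitz constant on $[-R,R]^j$. A finite grid then determines $f_n$ on the smaller cube to any prescribed precision. Increase $R$ until the values certify that $f_n>f_n(0)$ on the boundary of the smaller cube; this happens by coercivity. The minimum over $F_n$ is then attained inside that cube, and a fine grid gives $y_n$.

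The algorithm is consistent, because $\inf_{F_n}h\to\inf_X h$ for continuous $h$. It trivially minimizes constant functions. When $\dim X=1$, the conclusion follows from (3), (14) and Lemma 1.

It remains to consider a coercive $f$ satisfying (c′), and a regularizing sequence $f_n\to f$. Lemma 3 gives $2rB_X\subset F+L_m$, with $F$ finite-dimensional and $r\in(0,1]$. Choose $\beta\ge m+1$ with $L_m\subset(\beta-1)B_X$, and put $D_n=\{x\in\beta B_X:f_n(x)\le\beta\}$.

Only a bounded part of $F$ is involved in the inclusion $2rB_X\subset F+L_m$. That part is relatively compact, so it lies in $F_n+(r/2)B_X$ for large $n$. Also, $L_m\subset D_n+(r/2)B_X$ for large $n$. Thus, eventually,
$$2rB_X\subset D_n+F_n+rB_X .$$
For $x\in\operatorname{dom}f$, the points $u_n$ of (3) satisfy $\operatorname{dist}(u_n,F_n)\to0$. Lemma 2 gives $\limsup_n\inf_{F_n}f_n\le f(x)$. Since $x$ is arbitrary, (14) and Lemma 1 conclude the proof. △

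### 4.3. The main results

**Theorem 1.** *Let $X$ be a real Banach space and $f\in\Gamma_b(X)$. Some consistent first-order algorithm minimizes $f$ if and only if $X$ is WLD, every sublevel set of $f$ has a bounded boundary, and*
$$X^{**}=X+\mathbb R_+\operatorname{dom}f^{**}.$$

*Proof of Theorem 1:* Necessity follows from Propositions 1, 2 and 3. Conversely, by (b), either $f$ is constant, or $\dim X=1$, or $f$ is coercive. In the first case, any consistent algorithm from Subsection 4.1 will do. The other two cases are covered by Propositions 4 and 5. △

**Corollary 1.** *A single first-order algorithm minimizing every coercive $f\in\Gamma_b(X)$ exists if and only if $X$ is reflexive. The class of any such algorithm consists exactly of the functions satisfying (b) when $\dim X>1$. In every reflexive space, these functions form the largest class of a consistent first-order algorithm.*

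*Proof of Corollary 1:* Such an algorithm is consistent, since regular functions are coercive. It minimizes the indicator function of $\{0\}$, for which (c) reads $X^{**}=X$. The remaining assertions follow from Propositions 2 and 4, since every algorithm minimizes the constant functions. △

**Theorem 2.** *Consistent derivative-free algorithms on $X$ exist if and only if $X$ is separable. In that case, the functions satisfying (b) and (c′) form the class of the Ritz algorithm (14), and this class contains that of every consistent derivative-free algorithm.*

*Proof of Theorem 2:* Combine Propositions 1, 2, 3 and 6. △

**Example.** Let $X$ be separable, let $A$ be a bounded linear map of $X$ onto a Banach space $Z$, and let $h$ be regular. Define $f(x)=h(x)$ if $Ax=Ax_0$, and $f(x)=+\infty$ otherwise. Put $Y=\ker A$. Then $\operatorname{dom}f^{**}$ lies in $x_0+Y^{\perp\perp}$ and contains a relative neighborhood of $x_0$ in that affine space. Since $A^{**}$ is onto and has kernel $Y^{\perp\perp}$, condition (c) says that $Z$ is reflexive.

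So this constrained problem admits a consistent first-order algorithm exactly when $Z$ is reflexive. It admits a consistent derivative-free algorithm exactly when $Z$ is finite-dimensional.

**Remark 1.** A largest first-order class also exists in $c_0$, where it is the class of the Ritz algorithm. It suffices to show that (c) implies (c′) for coercive $f$.

Suppose that (11) holds and (c′) fails. Lemma 3 gives norm-one functionals $s_j\in\ell^1$, vanishing on the first $j$ unit vectors, with $\sup_{L_m}s_j<r/2$. Along a subsequence, the $s_j$ carry more than $3/4$ of their norms on pairwise disjoint sets of coordinates. Hence some $u\in B_{\ell^\infty}$ satisfies $u(s_j)\ge1/2$ along that subsequence. By (11), $2ru\in x+\widehat L_m$ for some $x\in c_0$. This gives $r\le s_j(x)+r/2$, which is impossible since $s_j(x)\to0$.

**Remark 2.** Suppose that the data are promised to satisfy $f_n\in U_n(f)$. Then one first-order algorithm succeeds for all $f\in\Gamma_b(X)$ if and only if $X$ is WLD. Necessity holds because Proposition 1 uses only constant sequences.

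For sufficiency, interleave the searches on the functions $\tilde f_n=\max(f_n,2\|\cdot\|-n)$. Give each observed pair $(x,t)$ with $t=\tilde f_n(x)\le n$ the score $t+2/n$. Once such a pair exists, output a point of least score. The pair $(x,t)$ is within $1/n$ of $\operatorname{epi}f$, so its score is at least $\inf_X f+1/n$. By Lemma 7 and (3), the least score tends to $\inf_X f$. For the selected pairs we therefore have $n\to\infty$ and $t\to\inf_X f$, which gives (1).

### 4.4. Spaces without a largest class

**Theorem 3.** *Let $X$ be $\ell^1$ or $L^1[0,1]$. For every consistent first-order algorithm there is a function $f\in\Gamma_b(X)$ which it does not minimize, but which another consistent first-order algorithm does minimize.*

*Proof of Theorem 3:* Every separable Banach space is an isometric quotient of $\ell^1$, and $\ell^1$ is an isometric quotient of $L^1[0,1]$. So there is a linear map $q$ taking the open unit ball of $X$ onto that of $(\bigoplus_{m\ge1}\ell^1)_{\ell^2}$. The functionals
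$$\sigma_{m,j}(x)=\sum_{l\ge j}(qx)_{m,l}$$
have norm one. For fixed $m$, they tend weak\* to $0$ as $j\to\infty$.

We repeat the construction of Proposition 3, building $f$ along with the run. Stage $m$ will occupy the steps $k_{m-1}<k\le k_m$, where $k_0=0$. At each of these steps we choose a functional $\sigma_k=\sigma_{m,j_k}$, with $(j_k)$ strictly increasing. Put
$$Y_k=\bigcap_{i\le k}\ker\sigma_i,\qquad P_k=\operatorname{dist}(\cdot,Y_k).$$

The integers $j_i$, $i\le k$, chosen for one copy of $\ell^1$ cut a tail of its coordinates into finitely many intervals. Summing $qx$ over these intervals defines an isometric quotient map, with kernel $Y_k$, onto an $\ell^2$-sum of finite-dimensional $\ell^1$ spaces. Thus $P_k(x)$ is the norm of this array of interval sums. A new cut either creates a first interval or splits the last one. Hence
$$P_{k-1}\le P_k\le P_{k-1}+2|\sigma_k|. \tag{15}$$

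*Construction of stage $m$.* Fix $\bar x$ of norm $4$, the same for all stages. Define $\tau$, $N$ and $w$ by (5), now choosing $H\ge1$ so that $w\ge(N+1)(\|\cdot\|+2)$. Choose $\Lambda\ge1$ so that $w+1\le\Lambda\tau/4$ on $(m+1)B_X$. These objects depend only on $m$.

At step $k$, choose $j_k$ so large that $s_k=\Lambda\sigma_k$ satisfies (8), and put $g_k=w+\max_{k_{m-1}<i\le k}p_i$. If the queried index has not been assigned to an earlier stage, answer with $g_k$. If it has been assigned to stage $m'<m$, answer with the function $h_{m',k}$ defined in (16) below.

End the stage after the first step $k_m>k_{m-1}$ for which
$$\|z_{k_m}-\bar x\|\le2\qquad\text{and}\qquad N4^{-k_m}\le\tau .$$
Assign to stage $m$ a nonempty finite initial segment of the unassigned indices, containing all those queried. Choose $v_m\in B_X$ such that $qv_m$ is $-1/2$ times the unit vector with index $(m,j_{k_m})$. Then $\sigma_i(v_m)=-1/2$ for steps $i$ of stage $m$, and $\sigma_i(v_m)=0$ for all other steps. For $k\ge k_m$, define
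$$\Phi_{m,k}=\|\cdot\|+N\max_{k_m\le i\le k}(P_i+4^{-i}),\qquad h_{m,k}=\max\big(\Phi_{m,k}(\cdot-\tau v_m),\ g_{k_m}\big). \tag{16}$$

*The answers are valid.* Consider a completed stage $m$. Whether or not all the later stages end, $h_m=\sup_k h_{m,k}$ is a Lipschitz regular function. We check that it agrees with every answer given for the indices assigned to stage $m$.

For all $k\ge k_m$ we have $\Phi_{m,k}(\cdot-\tau v_m)\le w$. As in Step 3 of Proposition 3, it follows that $h_m=g_i$ near $x_i$ for each step $i$ of stage $m$.

Now let $k>k_m$ and $x'=x_k-\tau v_m$. For $i>k$, relation (8) gives $|\sigma_i(x')|=|\sigma_i(x_k)|\le4^{-i}$. By (15),
$$P_i(x')+4^{-i}\le P_k(x')+\tfrac34\,4^{-k}\qquad\forall\,i>k .$$
The $P_i$ are $1$-Lipschitz, so $h_m=h_{m,k}$ near $x_k$.

*Every stage ends.* If stage $m$ lasted forever, the steps would form a run on finitely many copies of $h_1,\dots,h_{m-1}$, followed by the constant sequence
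$$g=w+\max\Big(-1,\ \sup_{i>k_{m-1}}p_i\Big).$$
As in Step 2 of Proposition 3, consistency would give $\limsup_k\|z_k-\bar x\|\le1$. The stage would then end, a contradiction.

*The limit function.* Let $Y=\bigcap_kY_k$. Define $f=\|\cdot\|$ on $Y$, and $f=+\infty$ elsewhere. Each copy of $\ell^1$ has received finitely many cuts. The interval sums therefore identify $X/Y$ with an $\ell^2$-sum of finite-dimensional spaces, which is reflexive, and $P_k$ increases pointwise to $\operatorname{dist}(\cdot,Y)$. By the Example, some consistent first-order algorithm minimizes $f$.

We claim that $h_m\in U_m(f)$. Put $\Phi_m=\sup_k\Phi_{m,k}$. Then
$$f^{[N-1]}\le\|\cdot\|+N\operatorname{dist}(\cdot,Y)\le\Phi_m\le\|\cdot\|+N\operatorname{dist}(\cdot,Y)+\tau .$$
If $h_m(x)\le t\le m$, relation (2) gives
$$\operatorname{dist}((x,t),\operatorname{epi}f)\le\tau+\frac m{N-1}\le\frac1m .$$
If $f(x)\le t\le m$, then $x\in Y\cap mB_X$, and $s_i(x+\tau v_m)=-\Lambda\tau/2$ for each step $i$ of stage $m$. Hence $g_{k_m}(x+\tau v_m)\le0$, and $h_m(x+\tau v_m)\le t+\tau$. This proves the claim.

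Put $f_n=h_m$ for each index $n$ assigned to stage $m$. Then $(f_n)$ is a regularizing sequence for $f$, and we have constructed a run of the given algorithm on it. Its outputs satisfy $\|z_{k_m}\|\ge2$ for every $m$, whereas $\mathfrak A_1(f)\subset B_X$. So the given algorithm does not minimize $f$. △

A largest first-order class thus exists in reflexive spaces and in $c_0$, and does not exist in $\ell^1$ or $L^1[0,1]$. We have not characterized the WLD spaces in which it exists.
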